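\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\COPT}{\widetilde{\OPT}}
\newcommand{\Ex}{\operatorname{\mathbf E}}
\newcommand{\feasible}{\mathscr F}
\newcommand{\bT}{\boldsymbol T}
\newcommand{\Av}{\mathcal A}

\title{Discrete Type Spaces Can Overstate Revenue Unboundedly with Two Correlated Bidders and Two Goods That Must Be Allocated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lundy and Fu (2020) showed that a dominant strategy incentive compatible (DSIC) mechanism on a finite type space need not extend to its convex hull. They also gave a single-agent example in dimension $m$ where passing to the hull divides the optimal revenue by a factor arbitrarily close to $m$. We study how large this revenue gap can be for randomized, individually rational mechanisms.

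For one agent we prove that their factor $m$ is the worst possible. For $n$ independent agents the gap is at most $nm$. With correlated types it is unbounded already for two additive bidders and two goods that must both be allocated. In that setting, with integer values at most $H$, the worst gap is $\Omega(\log H/\log\log H)$ and $O(\log H)$, and our lower bound is caused by incentive constraints alone. The same construction gives DSIC allocation rules on grids at uniform distance $1/2-o(1)$ from every DSIC rule on the hull. Tossing a coin for each good achieves distance $1/2$.
\end{abstract}

\section{Introduction}

A mechanism chooses an outcome and payments from the reports of agents with private types. It is dominant strategy incentive compatible (DSIC) if each agent does best by reporting truthfully, whatever the others report. With finitely many types and outcomes, a revenue optimal randomized DSIC mechanism can be found by linear programming \cite{CS02,DFK15}. The finite set, however, usually stands in for a continuum, and the program has no constraints for the types that were left out.

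Sometimes this omission is harmless. A DSIC allocation rule on a finite type space extends to the convex hull if types are single dimensional \cite{DFK15}, or if the feasible set is downward closed \cite{LF20}. Lundy and Fu \cite{LF20} discovered that it is not always harmless, and gave two examples. The first is a rule for two agents, with seven-dimensional types and a purpose-built feasible set, that has no DSIC extension, even a randomized one. The second has one agent with $m$-dimensional types, and its optimal revenue drops by a factor approaching $m$ on the hull.

The two examples work for different reasons. The first rules out an exact extension, but says nothing about the loss in an objective. In the second, the allocation rule does extend. Revenue is lost because the new types must be willing to participate, and the loss is large only in high dimension.

\paragraph{Questions we study.}
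Can the incentive constraints of omitted types destroy almost all of the revenue? Can this happen in fixed dimension, with a feasible set that arises in applications? And when an exact extension fails to exist, how close can a DSIC rule on the hull come to the given rule?

\paragraph{Our Results.}
Our lower bounds hold in the \emph{two-good setting}: there are two additive bidders and two goods, and each good must go to one of the bidders. Up to a change of sign in the types, its incentive constraints are those of scheduling two jobs on two unrelated machines. Mechanisms may be randomized. Incentive compatibility and individual rationality (IR) are required at every type profile, in expectation over the mechanism's coins.

Our main result is a correlated prior, supported on a grid of integer values at most $H$, whose optimal revenue drops by a factor of $\Omega(\log H/\log\log H)$ on the hull (Theorem~\ref{thm:revenue}). On the grid, the seller collects all but a vanishing fraction of the optimal welfare. On the hull, she collects a vanishing fraction. The bound is optimal in this setting up to the $\log\log H$ factor. Both agents have the zero type in their grids, so IR for the new types plays no part in the loss.

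The same construction gives a DSIC rule on a grid such that every DSIC rule on the hull differs from it, in some allocation probability, by $1/2-o(1)$ (Theorem~\ref{thm:far}). The constant $1/2$ cannot be raised, and neither the dimension nor the number of agents can be lowered.

We also show that several agents and correlation are both needed for an unbounded gap in a setting of fixed size. For any finite feasible set and $n$ independent agents with $m$-dimensional types, the gap is at most $nm$ (Theorem~\ref{thm:independent}). In particular, the single-agent example of Lundy and Fu is exactly optimal. Together with the single-dimensional extension of \cite{DFK15}, this determines the worst gap over all finite feasible sets and priors, for every $n$ and $m$. It is $1$ if $m=1$, it is $m$ if $n=1$, and it is infinite otherwise (Corollary~\ref{cor:table}).

\subsection{Related Works}

The closest work is \cite{LF20}, whose model and revenue gap we use. We know of no later improvement on either of its examples. Makur et al.\ \cite{MMPT23} give an extension that, like the downward closed one, relies on being able to allocate nothing. Hart and Nisan \cite{HN26} describe the extreme extensions of a single-agent mechanism, and refer to \cite{LF20} for the failure with several agents. Our upper bound starts from the standard extension that they call keeping the menu. For makespan, a separation between discrete and continuous domains follows by comparing the constant approximation for two-valued domains \cite{LS09} with the linear lower bound for unrestricted domains \cite{ACKKS26}. That separation grows with the number of agents.

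Deterministic DSIC rules on rich continuous domains are known to be rigid. This goes back to Roberts \cite{Roberts79}, and there are characterizations for two agents who must share all items \cite{DS08,CKV08}. They do not cover randomized mechanisms, and we do not use them.

We work instead with a differential equation. Galichon \cite{Galichon21} observed that implementability for two agents leads to the ultrahyperbolic equation of John \cite{John38}, which describes the range of the X-ray transform. Anastasiadis et al.\ \cite{ACKKS26} combine the same integrability conditions with Laplace transforms to separate two tasks, for mechanisms satisfying a boundary condition that they call zero-type irrelevance. We have no boundary condition, and derive from the equation an inequality that holds for every DSIC rule on a large box. Our Lemma~\ref{lem:transport} is a truncated version of a consistency condition from tomography, associated with Grangeat \cite{Grangeat91}: certain data about a plane can be computed from any source point in that plane. Our prior uses the familiar equal-revenue weights.

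\section{Preliminaries}

There are $n$ agents. Agent $i$ has a finite type space $T_i\subseteq\mathbb R_+^m$. We write $\bT=\prod_iT_i$, so that $\Conv(\bT)=\prod_i\Conv(T_i)$. The feasible outcomes form a finite set $\feasible\subseteq\mathbb R_+^{mn}$, and type $t_i$ has value $\langle t_i,x_i\rangle$ for the outcome $(x_1,\dots,x_n)$.

\paragraph{Mechanisms.}
A mechanism assigns to each profile a lottery over $\feasible$ and payments $p_i\ge0$. We identify a lottery with its expectation $(x_1,\dots,x_n)$, and agent $i$ has utility $\langle t_i,x_i\rangle-p_i$. The mechanism is \emph{DSIC} if truthful reporting maximizes this utility for all reports of the others. It is \emph{IR} if truthful utilities are nonnegative at every profile. An allocation rule is DSIC if some payments make it so. A rule on $\Conv(\bT)$ \emph{extends} a rule on $\bT$ if the two agree on $\bT$. We assume neither continuity nor measurability.

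\paragraph{The two-good setting.}
Here $\feasible=\{(x,(1,1)-x):x\in\{0,1\}^2\}$. We write $s=(s_1,s_2)$ for the type of agent 1 and $t=(t_1,t_2)$ for the type of agent 2, so subscripts on $s$ and $t$ refer to goods. Agent 1 receives good 1 with probability $z(s,t)$ and good 2 with probability $y(s,t)$.

\paragraph{Weak monotonicity.}
Fix the other reports in a DSIC mechanism on a convex domain. An agent's truthful utility is a supremum of affine functions of her type. It is therefore convex, and her allocation is a subgradient \cite{Rochet87}. Adding two incentive constraints shows that a change in her type and the resulting change in her allocation have a nonnegative inner product. In the two-good setting, since $y\in[0,1]$, this gives
\begin{align}
z(s',t)&\ge z(s,t)-\frac{|s_2'-s_2|}{s_1'-s_1}&&\text{if }s_1'>s_1,\label{eq:mon1}\\
z(s,t')&\le z(s,t)+\frac{|t_2'-t_2|}{t_1'-t_1}&&\text{if }t_1'>t_1.\label{eq:mon2}
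\end{align}

\paragraph{Revenue.}
Let $D$ be a prior with support $\bT$. The optimal expected revenue among DSIC and IR mechanisms on $\bT$ is $\OPT(\feasible,D)$. The supremum among DSIC and IR mechanisms on $\Conv(\bT)$, under the same prior, is $\COPT(\feasible,D)$. By restriction, $\OPT\ge\COPT$.

\begin{definition}
The \emph{revenue gap} of an instance with $\OPT>0$ is $\OPT/\COPT$. Its supremum over instances with $n$ agents and dimension $m$ is denoted $\Gamma(n,m)$.
\end{definition}

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $\{r\}$ for the fractional part of $r$, and $e(r)=\exp(2\pi\mathrm i r)$.

\section{DSIC Convex Extensions}

The rule that assigns each good by a fair coin is DSIC on every domain. Its allocation probabilities are within $1/2$ of those of any other rule. The main theorem of this section says that no better guarantee is possible.

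\begin{theorem}\label{thm:far}
For each integer $k\ge2$, the two-good setting has a rectangular grid $\bT^k$ of integer types, with coordinates at most $2^{O(k)}$, and a randomized DSIC rule $(z^k,y^k)$ on $\bT^k$ with the following property. Every DSIC rule $(z,y)$ on $\Conv(\bT^k)$ satisfies
\[
\max_{(s,t)\in\bT^k}|z(s,t)-z^k(s,t)|\ \ge\ \frac12-O\Big(\frac{\log k}{k}\Big).
\]
\end{theorem}

The proof has two parts. We first build a mechanism in which the report of agent 2 selects one of the prices $2,4,\dots,2^k$ for agent 1, in a pattern that is periodic in $t_2$. We then show that a DSIC rule on the hull can follow only an $O(\log k/k)$ fraction of this pattern.

\subsection{A DSIC mechanism on a grid}

Fix $k\ge2$ and set
\[
Q=k^4,\quad L=k^22^{k+2},\quad R=k^2L,\quad M=R^2,\quad N=4M,\quad Y=2QNM.
\]
All of these are $2^{O(k)}$. The type space is $\bT^k=T_1\times T_2$, where
\[
T_1=\{0,1,\dots,Y\}\times\{0,2Y\},\qquad T_2=\{0,1,\dots,Y\}^2.
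\]
We describe the type of agent 2 by the rescaled coordinates
\[
\alpha=\frac{t_1}{Q}-R,\qquad \beta=\frac{t_2}{QN}.
\]
Let $v_0=0$ and $v_j=2^j$ for $1\le j\le k$. The \emph{level} of a type $(s_1,0)$ is the largest $a\in\{0,\dots,k\}$ with $v_a\le s_1$.

If $s_2=2Y$, agent 1 receives both goods and pays $Y$, and agent 2 pays nothing.

If $s_2=0$ and $s$ has level $a$, agent 2 receives her favorite among the options $r=0,1,\dots,2M$. Option $r$ gives her good 2 with probability $\frac12+\frac rN$, and gives her good 1 if and only if $r$ is even. Its price is
\[
\frac{Q(r^2-1)}4+\mathbf 1[r\text{ even}]\cdot Q\Big(R+\frac14+\frac ak\Big)\ \ge\ 0.
\]
Ties are broken in favor of even options, and then of smaller $r$. Agent 1 receives what is left. If she receives good 1, she pays $v_{j(t)}$, where $j(t)$ is the smallest level at which type $t$ chooses an odd option. Otherwise she pays nothing. This defines the rule $(z^k,y^k)$ and its payments.

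\begin{proposition}\label{prop:grid}
This mechanism is DSIC and IR on $\bT^k$. For every $t$ in the set
\[
S=\big\{t\in T_2:\ 0\le\beta<M,\ \ \{\beta\}<\tfrac12,\ \ 0\le\alpha-\{\beta\}<1\big\},
\]
we have $j(t)=\lfloor k(\alpha-\{\beta\})\rfloor+1$.
\end{proposition}

\begin{proof}
Agent 2 either has no influence and pays nothing, or chooses from a menu that is independent of her report and in which option $1$ is free. So her constraints hold.

Raising the level raises the prices of the even options and leaves the others unchanged. Among reports with $s_2=0$, agent 1 therefore wins good 1 exactly when $s_1\ge v_{j(t)}$, or never if $j(t)$ does not exist. For the types $(s_1,0)$, which do not care about good 2, this is a posted price. Reporting $s_2=2Y$ would give such a type utility $s_1-Y\le0$. A type $(s_1,2Y)$ has truthful utility $s_1+Y$. A report with $s_2=0$ gives her good 2 with probability at most $\frac12$, and so utility at most $s_1+Y$.

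For the last claim, the utility of agent 2 for option $r$ is
\[
\frac{t_2}2+\frac Q4+Q\beta^2-Q\Big(\beta-\frac r2\Big)^2+\mathbf 1[r\text{ even}]\cdot Q\Big(\alpha-\frac14-\frac ak\Big).
\]
For $t\in S$, a best even option is $2\lfloor\beta\rfloor$ and a best odd option is $2\lfloor\beta\rfloor+1$. The utility of the first minus that of the second is $Q(\alpha-\{\beta\}-a/k)$. So she chooses an odd option exactly when $a>k(\alpha-\{\beta\})$.
\end{proof}

The set $S$ has $QNM/2$ rows, one for each admissible $t_2$. Each row consists of $Q$ consecutive values of $t_1$, and $j(t)$ takes each of the values $1,\dots,k$ exactly $Q/k$ times on it. We write $\Ex_{t\in S}$ for the uniform average.

\subsection{Non-existence of approximate extensions}

In the grid mechanism, type $(2^{j(t)},0)$ pays her whole value against every $t\in S$. Both of our lower bounds follow from the next statement.

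\begin{proposition}\label{prop:key}
Every DSIC and IR mechanism on $\Conv(\bT^k)$ satisfies
\[
\Ex_{t\in S}\Big[2^{-j(t)}\,p_1\big((2^{j(t)},0),t\big)\Big]=O\Big(\frac{\log k}k\Big).
\]
\end{proposition}

Here is the idea. For a fixed type of agent 1, the probability $z$ is monotone in $t_1$, so its total variation in $t_1$ is at most $1$. The grid mechanism uses this unit of variation once for each of the $k$ price levels. On the hull, each Fourier coefficient of the variation is almost conserved along a line in the type space of agent 1. We choose lines from all $k$ levels that meet at one distant type. At that type, the levels have to share a single unit.

Fix a DSIC and IR mechanism on $\Conv(\bT^k)$ with rule $(z,y)$. We begin by smoothing it. Fix a smooth probability density $\omega$ with compact support in $(0,1)$. Let $\xi,\zeta\in(0,1)^2$ be random vectors whose four coordinates are independent with density $\omega$. Define
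\[
f(\sigma,\rho,\alpha,\beta)=\Ex_{\xi,\zeta}\ z\big((\sigma,N\rho)+\xi,\ (Q(\alpha+R),QN\beta)+\zeta\big)
\]
on the box $B=[0,L]\times[0,2L]\times[-R,R]\times[0,M]$. By the choice of $Y$, all arguments of $z$ lie in the interior of $\Conv(\bT^k)$. Subscripts on $f$ denote partial derivatives.

\begin{lemma}\label{lem:smooth}
The function $z$ is Lebesgue measurable, $f$ is smooth, and on $B$:
\begin{enumerate}
\item[(i)] $0\le f\le1$, $f_\sigma\ge0$ and $f_\alpha\le0$; in particular $\int_{-R}^R|f_\alpha|\,d\alpha\le1$;
\item[(ii)] $|f_\sigma|=O(1)$ and $\int_{-R}^R|f_{\sigma\alpha}|\,d\alpha=O(1)$;
\item[(iii)] $f_{\sigma\beta}=f_{\rho\alpha}$.
\end{enumerate}
\end{lemma}

Part (iii) is John's equation. The proof of the lemma is in the supplementary material.

For a function $g(\alpha,\beta)$ put
\[
\Av[g]=\frac1M\int_0^M\!\!\int_{-R}^Rg\,d\alpha\,d\beta,
\]
and let $w(\alpha)=1-|\alpha|/R$. For smooth $g$ on an interval $I$ and $\eta>0$, integration by parts gives
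\[
\Big|\int_Ig(\alpha)e(\eta\alpha)\,d\alpha\Big|\le\frac{2\sup_I|g|+\int_I|g'|}{2\pi\eta}.
\]
The derivative $w'$ equals $\pm1/R$ on the two halves of $[-R,R]$. Lemma~\ref{lem:smooth} therefore yields
\begin{equation}\label{eq:edge}
\int_{-R}^Rg\,w'(\alpha)\,e(\eta\alpha)\,d\alpha=O(1/R)\qquad\text{for }g\in\{f,f_\sigma\}\text{ and }\eta\ge\tfrac12,
\end{equation}
uniformly in $\sigma,\rho,\beta$.

For an integer $1\le\ell\le k$, which we suppress from the notation, define
\[
V_\eta(\sigma,\rho)=\Av\big[f_\alpha(\sigma,\rho,\alpha,\beta)\,w(\alpha)\,e(\eta\alpha-\ell\beta)\big].
\]
By Lemma~\ref{lem:smooth}(i), $|V_\eta|\le1$. This is the quantity that is almost conserved.

\begin{lemma}\label{lem:transport}
Let $\frac12\le\eta\le3\ell$ and $0\le\sigma\le L$, and suppose that $\eta(L-\sigma)/\ell\le2L$. Then
\[
V_\eta(\sigma,0)=V_\eta\big(L,\ \eta(L-\sigma)/\ell\big)+O(k^{-2}).
\]
\end{lemma}

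\begin{proof}
Write $E=e(\eta\alpha-\ell\beta)$. Integrating by parts in $\alpha$, and using $w(\pm R)=0$ and \eqref{eq:edge},
\[
\partial_\sigma V_\eta=\Av[f_{\sigma\alpha}wE]=-2\pi\mathrm i\eta\,\Av[f_\sigma wE]+O(1/R).
\]
By Lemma~\ref{lem:smooth}(iii) and integration by parts in $\beta$,
\[
\partial_\rho V_\eta=\Av[f_{\sigma\beta}wE]=2\pi\mathrm i\ell\,\Av[f_\sigma wE]+O(R/M).
\]
The last error collects the boundary terms at $\beta=0$ and $\beta=M$, where we use $|f_\sigma|=O(1)$. Since $M=R^2$ and $\eta/\ell\le3$,
\[
\partial_\sigma V_\eta+\frac\eta\ell\,\partial_\rho V_\eta=O(1/R).
\]
Integrate along the segment from $(\sigma,0)$ to $(L,\eta(L-\sigma)/\ell)$, which lies in $[0,L]\times[0,2L]$. The total error is $O(L/R)=O(k^{-2})$.
\end{proof}

Next we measure how much the allocation of agent 1 increases at the scale $2^j$. For $1\le j\le k$ let
\[
\psi_j=2^{-j}\big(\mathbf 1_{[2^j,2^{j+1})}-\mathbf 1_{[0,2^j)}\big),\qquad
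h_j(\alpha,\beta)=\int\psi_j(\sigma)f(\sigma,0,\alpha,\beta)\,d\sigma.
\]
Note that $\int\psi_j=0$ and $\int|\psi_j|=2$. If $A_j$ is the mean of $f(\cdot,0,\alpha,\beta)$ on $[0,2^j]$, then $h_j=2(A_{j+1}-A_j)$. Hence, by Lemma~\ref{lem:smooth}(i),
\begin{equation}\label{eq:budget}
h_j\ge0\qquad\text{and}\qquad\sum_{j=1}^kh_j\le2.
\end{equation}
To localize in $\alpha$ we use the Fourier pair
\[
\gamma(\tau)=2\max\{0,1-2|\tau|\},\qquad
\chi(\alpha)=\int\gamma(\tau)e(\tau\alpha)\,d\tau=\Big(\frac{\sin(\pi\alpha/2)}{\pi\alpha/2}\Big)^2.
\]
Here $\gamma$ is a $4$-Lipschitz probability density supported on $[-\frac12,\frac12]$, and $\int_{\mathbb R}\chi=2$. For each integer $\ell$ define
\[
J_{j,\ell}=\Av\big[h_j(\alpha,\beta)\,\chi(\alpha)\,w(\alpha)\,e(\ell(\alpha-\beta))\big].
\]
By itself, \eqref{eq:budget} gives $\sum_j|J_{j,\ell}|\le4$. The next lemma gains a factor of $\ell$.

\begin{lemma}\label{lem:decay}
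For $1\le\ell\le k$ we have $\sum_{j=1}^k|J_{j,\ell}|=O(1/\ell)$.
\end{lemma}

\begin{proof}
For $\eta\ge\frac12$, integration by parts in $\alpha$ and \eqref{eq:edge} give
\[
\Av\big[f(\sigma,0,\alpha,\beta)\,w(\alpha)\,e(\eta\alpha-\ell\beta)\big]=\frac{\mathrm i}{2\pi\eta}V_\eta(\sigma,0)+O(1/R).
\]
Since $\chi(\alpha)e(\ell\alpha)=\int\gamma(\eta-\ell)e(\eta\alpha)\,d\eta$, it follows that
\begin{equation}\label{eq:J}
J_{j,\ell}=\frac{\mathrm i}{2\pi}\int\psi_j(\sigma)\int\gamma(\eta-\ell)\,V_\eta(\sigma,0)\,\frac{d\eta}\eta\,d\sigma+O(1/R).
\end{equation}

We now arrange for the lines of Lemma~\ref{lem:transport} to meet. On the support of $\psi_j$ we have $\sigma\le2^{k+1}=L/(2k^2)$. So $c_\sigma=L/(L-\sigma)$ lies in $[1,1+k^{-2}]$. Substitute $\eta=c_\sigma\theta$ in the inner integral of \eqref{eq:J}, which turns $d\eta/\eta$ into $d\theta/\theta$. The difference $\gamma(c_\sigma\theta-\ell)-\gamma(\theta-\ell)$ is at most $4k^{-2}\theta$ in absolute value, and vanishes outside a set of length at most $2$. As $|V_\eta|\le1$, the inner integral equals
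\[
\int\gamma(\theta-\ell)\,V_{c_\sigma\theta}(\sigma,0)\,\frac{d\theta}\theta+O(k^{-2}).
\]
For $|\theta-\ell|\le\frac12$, we have $\frac12\le c_\sigma\theta\le3\ell$ and $c_\sigma\theta(L-\sigma)/\ell=\theta L/\ell\le2L$. Lemma~\ref{lem:transport} thus gives
\[
V_{c_\sigma\theta}(\sigma,0)=V_{c_\sigma\theta}(L,\theta L/\ell)+O(k^{-2}).
\]
The point $(L,\theta L/\ell)$ depends on neither $\sigma$ nor $j$. Exchanging the order of integration, we obtain
\begin{equation}\label{eq:focus}
J_{j,\ell}=\frac{\mathrm i}{2\pi}\int\gamma(\theta-\ell)\,\Av\Big[f_\alpha\big(L,\tfrac{\theta L}\ell,\alpha,\beta\big)\,w(\alpha)\,e(-\ell\beta)\,K_j(\theta\alpha)\Big]\frac{d\theta}\theta+O(k^{-2}),
\end{equation}
where $K_j(\nu)=\int\psi_j(\sigma)\,e(\nu c_\sigma)\,d\sigma$.

We claim that $\sum_j|K_j(\nu)|=O(1)$ for every real $\nu$. For $\nu=0$ all terms vanish. Otherwise put $\mu=|\nu|/L$. On $[0,2^{k+1}]$, the phase $\phi(\sigma)=\nu c_\sigma$ has a monotone derivative with $\mu\le|\phi'|\le4\mu$. Since $\int\psi_j=0$, we may subtract $e(\phi(0))$ from $e(\phi(\sigma))$, which gives $|K_j(\nu)|=O(2^j\mu)$. On the other hand, write $e(\phi)=(e(\phi))'/(2\pi\mathrm i\phi')$ and integrate by parts. Because $1/\phi'$ is monotone, the integral of $e(\phi)$ over any subinterval is $O(1/\mu)$. Hence $|K_j(\nu)|=O(1/(2^j\mu))$. The claim follows from
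\[
\sum_j\min\{2^j\mu,\ (2^j\mu)^{-1}\}\le4.
\]

Take absolute values in \eqref{eq:focus} and sum over $j$. By the claim and Lemma~\ref{lem:smooth}(i),
\[
\sum_{j=1}^k|J_{j,\ell}|\le O(1)\int\gamma(\theta-\ell)\frac{d\theta}\theta+O(1/k)=O(1/\ell).\qedhere
\]
\end{proof}

For $t\in S$, let $C_t$ be the cell $t+[0,1)^2$, written in the coordinates $(\alpha,\beta)$. Let $\bar h(t)$ be the mean of $h_{j(t)}$ on $C_t$.

\begin{lemma}\label{lem:cells}
$\Ex_{t\in S}[\bar h(t)]=O(\log k/k)$.
\end{lemma}

\begin{proof}
The cells are disjoint subsets of $[-R,R]\times[0,M]$, each of area $1/(Q^2N)$, and $|S|=Q^2NM/2$. Therefore
\[
\Ex_{t\in S}[\bar h(t)]=\frac2M\sum_{t\in S}\int_{C_t}h_{j(t)}\,d\alpha\,d\beta.
\]
Consider the normalized Fej\'er kernel
\[
F(r)=\Big(\frac{\sin\pi kr}{k\sin\pi r}\Big)^2=\frac1k\sum_{|\ell|<k}\Big(1-\frac{|\ell|}k\Big)e(\ell r).
\]
It is nonnegative. Since $|\sin\pi r|\le\pi|r|$ and $F$ has period $1$, it is at least an absolute positive constant within distance $\frac3{4k}$ of an integer.

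Let $j=j(t)$. By Proposition~\ref{prop:grid}, on $C_t$ the number $\alpha-\beta-(j-\frac12)/k$ is within $\frac1{2k}+\frac1Q\le\frac3{4k}$ of an integer. Also $0\le\alpha\le\frac74$ on $C_t$, so $\chi w$ is at least an absolute positive constant there. All of $h_j,\chi,w,F$ are nonnegative, and hence
\begin{align*}
\Ex_{t\in S}[\bar h(t)]
&\le O(1)\sum_{j=1}^k\Av\Big[h_j\,\chi\,w\,F\Big(\alpha-\beta-\frac{j-1/2}k\Big)\Big]\\
&\le\frac{O(1)}k\Big(\sum_{j=1}^kJ_{j,0}+2\sum_{\ell=1}^{k-1}\sum_{j=1}^k|J_{j,\ell}|\Big).
\end{align*}
The second line uses $J_{j,-\ell}=\overline{J_{j,\ell}}$. The first sum is at most $4$ by \eqref{eq:budget}. The double sum is $O(\log k)$ by Lemma~\ref{lem:decay}.
\end{proof}

It remains to pass from the smoothed rule back to payments at grid points, where the mechanism may be discontinuous.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Fix $t\in S$, and write $j=j(t)$ and $v=2^j$. Let $u(s)$ be the truthful utility of agent 1 against $t$. DSIC gives $v\,z((v,0),t)\le u(2v,0)-u(v,0)$, and IR gives $u(0,0)\ge0$. So
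\[
p_1((v,0),t)\le u(2v,0)-2u(v,0)+u(0,0).
\]
Translating the argument of $u$ by $\xi\in(0,1)^2$ increases $u$ by an amount in $[0,2]$. Moreover, $u$ is the integral of $z$ along each line parallel to the first axis. Consequently
\begin{equation}\label{eq:pay}
\frac{p_1((v,0),t)}v\le\Ex_\xi\int\psi_j(\sigma)\,z\big((\sigma,0)+\xi,\,t\big)\,d\sigma+\frac4v.
\end{equation}
Let $t'$ be the sum of $\zeta$ and an independent uniform point of $t+[0,1)^2$. If we replace $t$ by $t'$ inside $z$ and average over $t'$, the first term on the right becomes $\bar h(t)$. We now bound the cost of this replacement.

Put $q=k^2+2$ and $t^\pm=t\pm(q,0)$, both of which are in $T_2$. For any $s$ and any $t'\in t+[0,2]^2$, inequality \eqref{eq:mon2} gives
\[
z(s,t^+)-2k^{-2}\le z(s,t')\le z(s,t^-)+2k^{-2},\qquad z(s,t^+)\le z(s,t)\le z(s,t^-).
\]
Thus $|z(s,t')-z(s,t)|\le\Delta(s,t)$, where $\Delta(s,t)=z(s,t^-)-z(s,t^+)+2k^{-2}$. Along a row of $S$, the differences $z(s,t^-)-z(s,t^+)$ telescope to at most $2q$. So for every $s$,
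\[
\Ex_{t\in S}[\Delta(s,t)]\le\frac{2q}Q+\frac2{k^2}=O(k^{-2}).
\]
Averaged over $t\in S$, the cost of the replacement is at most
\[
\sum_{j=1}^k\Ex_\xi\int|\psi_j(\sigma)|\ \Ex_{t\in S}\big[\Delta((\sigma,0)+\xi,t)\big]\,d\sigma=O(1/k).
\]
Finally, $\Ex_{t\in S}[4\cdot2^{-j(t)}]\le4/k$, because $j(t)$ is uniform on $\{1,\dots,k\}$. Averaging \eqref{eq:pay} over $S$ and applying Lemma~\ref{lem:cells} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:far}]
Take payments that implement $(z,y)$. From each agent's payment subtract what she would pay, against the same opponent, by reporting $(0,0)$. This preserves DSIC. The new payments are nonnegative by the incentive constraints of the zero type. They are IR because reporting zero is now free. So Proposition~\ref{prop:key} applies.

Let $t\in S$ have $j=j(t)\ge2$. Type $(2^{j-1},0)$ has a nonnegative payment and does not prefer to report $(2^j,0)$. Therefore
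\[
z((2^j,0),t)-z((2^{j-1},0),t)\le2\cdot2^{-j}p_1((2^j,0),t).
\]
At least half of $S$ has $j(t)\ge2$, so for some such $t$ the left side is $O(\log k/k)$. The same difference for $z^k$ equals $1$. At one of these two profiles, $z$ and $z^k$ must differ by at least $\frac12-O(\log k/k)$.
\end{proof}

\section{Revenue Gap}

We now choose a prior under which the average in Proposition~\ref{prop:key} accounts for nearly all of the revenue.

\begin{theorem}\label{thm:revenue}
Let $\feasible$ be the feasible set of the two-good setting. For every sufficiently large $H$ there is a correlated prior $D$, supported on a rectangular grid of integer types with coordinates at most $H$, such that
\[
\OPT(\feasible,D)\ \ge\ \Omega\Big(\frac{\log H}{\log\log H}\Big)\cdot\COPT(\feasible,D)>0.
\]
The grid contains the zero type of each agent. Conversely, every prior on integer types with coordinates at most $H$ satisfies $\OPT(\feasible,D)\le2(1+\ln H)\,\COPT(\feasible,D)$.
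\end{theorem}

\begin{proof}
We start with the converse. A random variable $X$ with values in $\{0,\dots,H\}$ satisfies
\[
\Ex[X]=\sum_{r=1}^H\Pr[X\ge r]\le(1+\ln H)\max_r\ r\Pr[X\ge r].
\]
Choose the agent with the larger expected value for the two goods together. By IR, this expected value is at least $\OPT/2$. Offer her each good at its best posted price, and give whatever she declines to the other agent for free. This mechanism is DSIC and IR on the hull, and earns at least $\OPT/(2(1+\ln H))$.

For the lower bound, let $\Lambda=kY$ and define a prior on $\bT^k$ as follows. With probability $1/\Lambda$, draw a uniform profile, so that the support is all of $\bT^k$. Otherwise draw $t$ uniformly from $S$. Then let $s=(2^{j(t)},0)$ with probability $2^{-j(t)}$, and $s=(0,0)$ with the remaining probability. Obtain $D$ by multiplying the type of agent 1 by $\Lambda$. Multiplying her payments by $\Lambda$ gives a bijection between the DSIC and IR mechanisms before and after this scaling, both on the grid and on the hull.

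In the mechanism of Proposition~\ref{prop:grid}, type $(2^{j(t)},0)$ pays $2^{j(t)}$ against $t\in S$. After scaling, this gives
\[
\OPT(\feasible,D)\ge(1-1/\Lambda)\Lambda=\Lambda-1.
\]

Now consider a DSIC and IR mechanism on the hull. Agent 2 has value at most $2Y$, so she pays at most $2\Lambda/k$. Agent 1 has value at most $3Y\Lambda$, so the uniform part of the prior contributes at most $3Y=3\Lambda/k$ to her expected payment. In the other part, her zero type pays nothing, and her nonzero types contribute $\Lambda\cdot O(\log k/k)$ by Proposition~\ref{prop:key}. Hence
\[
\COPT(\feasible,D)=\Lambda\cdot O(\log k/k).
\]
It is positive by the converse. The largest coordinate in the support is $2kY^2=2^{O(k)}$. Given $H$, we can therefore take $k=\Theta(\log H)$.
\end{proof}

The same estimates bound the optimal expected welfare by $(1+5/k)\Lambda$. So the grid mechanism collects a $1-O(1/k)$ fraction of it.

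The loss is due to incentives alone. Suppose that a mechanism is DSIC on the hull but IR only on the grid. Zero reports are then free against opponents on the grid. The normalization in the proof of Theorem~\ref{thm:far} makes the mechanism IR everywhere and changes no payment on the grid, so the same revenue bound applies.

Three outcomes also suffice. If agent 1 may not receive both goods, the available expected allocations are those with $z+y\le1$. This cannot increase $\COPT$. Halving $z^k$, $y^k$ and all payments gives a feasible, DSIC and IR grid mechanism with half the revenue.

We turn to the case of one agent, or of independent agents.

\begin{theorem}\label{thm:independent}
For any finite feasible set $\feasible\subseteq\mathbb R_+^{mn}$ and any finitely supported prior $D$ with independent agents, $\OPT(\feasible,D)\le nm\cdot\COPT(\feasible,D)$.
\end{theorem}

\begin{proof}
First let $n=1$. View an optimal mechanism on $T$ as a finite menu of pairs $(x,p)$, with smallest price $p_{\min}$. Offering this menu to all of $\Conv(T)$, with the original choices on $T$, is DSIC. If $p_{\min}=0$ it is also IR, and we are done.

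Assume that $p_{\min}>0$. For each coordinate $j$, choose an entry $(x^j,p^j)$ that maximizes $x_j/p$, and call the maximum $r_j$. If $t\in T$ chooses $(x,p)$, then IR gives
\[
1\le\frac{\langle t,x\rangle}p\le\sum_{j=1}^mr_jt_j.
\]
By linearity, $\sum_jr_jt_j\ge1$ on all of $\Conv(T)$. Let $b=(\sum_j1/p^j)^{-1}$, and let $x^\circ$ be the lottery that selects $x^j$ with probability $b/p^j$. Its $j$th coordinate is at least $br_j$. So every type in $\Conv(T)$ values $x^\circ$ at $b$ or more. Always choosing $x^\circ$ and charging $b$ shows that $\COPT\ge b$.

Under the same probabilities, the average price of the entries $(x^j,p^j)$ is $mb$. Every type in $\Conv(T)$ therefore has utility at least $-(m-1)b$ for some entry. Lower all prices by $\min\{p_{\min},(m-1)b\}$. Prices stay nonnegative, and the original choices stay optimal. The resulting menu is IR on the hull, since either some entry is free or the discount is $(m-1)b$. Thus
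\[
\OPT\le\COPT+(m-1)b\le m\cdot\COPT.
\]

For general $n$, some agent $i$ pays at least $\OPT/n$ in expectation in an optimal mechanism. Replace the other reports by independent draws from their priors, and average the outcome and her payment. By independence, this is a DSIC and IR single-agent mechanism on $T_i$ with the same expected payment. Apply the case $n=1$, keeping each menu entry as a lottery over $\feasible$. Ignore the other agents' reports and charge them nothing. Their incentive constraints are trivial, and IR holds because their values are nonnegative.
\end{proof}

\begin{corollary}\label{cor:table}
Over all finite feasible sets and all priors on finite product type spaces, with correlation allowed,
\[
\Gamma(n,m)=\begin{cases}1&\text{if }m=1,\\ m&\text{if }n=1,\\ \infty&\text{if }n\ge2\text{ and }m\ge2.\end{cases}
\]
\end{corollary}

\begin{proof}
The first case follows from the extension of \cite{DFK15}, which we recall in the supplementary material.

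For the second, Theorem~\ref{thm:independent} gives the upper bound. The lower bound is the example of Lundy and Fu \cite{LF20}. Its outcomes are the $m$ unit vectors. Its types are the unit vectors and the all-ones vector, the latter with probability $1-\epsilon$. On this support, every type can be charged $1$. On the hull, the type $(\frac1m,\dots,\frac1m)$ pays at most $\frac1m$. The all-ones type is indifferent among outcomes, so she pays no more. The gap therefore tends to $m$ as $\epsilon\to0$.

For the third, use Theorem~\ref{thm:revenue}. Pad the types and outcomes with zero coordinates, and add agents who have only the zero type and always receive zero.
\end{proof}

\section{Conclusion and Future Work}

With two correlated bidders and two goods that must be allocated, the optimal DSIC revenue on a finite support can exceed the optimum on its convex hull by an arbitrarily large factor. In this setting, no procedure that repairs the output of the finite linear program can guarantee a constant fraction of its value. For one agent, the best such fraction over all feasible sets in dimension $m$ is exactly $1/m$.

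Our two bounds in terms of $H$ differ by a factor of $\log\log H$. This factor comes from the harmonic sum in Lemma~\ref{lem:cells}, and we do not know whether it can be removed. For independent agents the worst gap lies between $m$ and $nm$, and we leave open whether it grows with $n$.

Finally, our argument uses that the allocation of one agent determines that of the other. With three or more bidders sharing two goods, or in one-sided matching markets with three or more agents, the differential equation is no longer available in this form. It would be interesting to know which of these settings have a bounded revenue gap.

\appendix
\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
We work on the interior of $\Conv(\bT^k)$, whose boundary is null. Let $z^-\le z\le z^+$ be the lower and upper semicontinuous envelopes of $z$. Let $d=(1,0,-1,0)$ in the coordinates $(s_1,s_2,t_1,t_2)$. For a profile $P$ and $\delta>0$, apply \eqref{eq:mon1} and \eqref{eq:mon2} to profiles that tend to $P\pm\delta d$. The error terms tend to zero, so
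\[
z^+(P-\delta d)\le z(P)\le z^-(P+\delta d)
\]
whenever these points are in the interior. On any line parallel to $d$, the open intervals $(z^-(P),z^+(P))$ are thus pairwise disjoint, and only countably many are nonempty. By Fubini's theorem, the Borel set $\{z^-<z^+\}$ is null. Hence $z$ is Lebesgue measurable. Exchanging the goods shows the same for $y$.

Up to an affine change of variables, $f$ is the convolution of $z$ with a smooth, compactly supported kernel. So $f$ is smooth. By \eqref{eq:mon1} and \eqref{eq:mon2}, $z$ is nondecreasing in $s_1$ and nonincreasing in $t_1$. This gives (i).

The derivative $f_\sigma$ is given by the integral that defines $f$, with $\omega(\xi_1)$ replaced by $-\omega'(\xi_1)$. Split $\omega'$ into its positive and negative parts. This writes $f_\sigma$ as a difference of two functions that are nonincreasing in $\alpha$ and take values in $[0,\int|\omega'|]$. This gives (ii).

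For each fixed $t$, the utility of agent 1 is convex and Lipschitz in $s$, with gradient $(z,y)$ almost everywhere. So $\partial_{s_2}z=\partial_{s_1}y$ as distributions in $s$. By Fubini's theorem, the identity also holds as distributions in all four variables. The utility of agent 2 has gradient $(1-z,1-y)$ in $t$, and in the same way $\partial_{t_2}z=\partial_{t_1}y$. Therefore
\[
\partial_{s_1}\partial_{t_2}z=\partial_{s_1}\partial_{t_1}y=\partial_{s_2}\partial_{t_1}z.
\]
Convolution preserves this identity. The change to the variables $(\sigma,\rho,\alpha,\beta)$ multiplies both outer terms by $QN$, which gives (iii).
\end{proof}

\subsection{The case $m=1$ of Corollary~\ref{cor:table}}

\begin{proof}
Take a DSIC and IR mechanism on $\bT$. Extend its allocation rule to $\tilde x$ by rounding each report down to the nearest element of $T_i$. Then $\tilde x_i$ is nondecreasing in $t_i$. Put
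\[
\tilde u_i(t_i,t_{-i})=\int_{\min T_i}^{t_i}\tilde x_i(r,t_{-i})\,dr,\qquad \tilde p_i=t_i\tilde x_i-\tilde u_i\ \ge\ 0.
\]
The function $\tilde u_i$ is nonnegative and convex in $t_i$, with subgradient $\tilde x_i$. So $(\tilde x,\tilde p)$ is DSIC and IR on the hull. In the original mechanism, add IR for the lowest type to the downward incentive constraints between consecutive types. This shows that the original utility is at least $\tilde u_i$ on $\bT$. No payment on $\bT$ decreases, and so $\COPT=\OPT$.
\end{proof}

\end{document}
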